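# The Price of Unknown Variances in Panels of Fixed Size: Constant, Iterated Logarithm, or Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ independent panels of fixed length $T$ whose means change by a common amount at a common time. Each panel has its own unknown variance and its own unknown error law, which is strictly stationary and symmetric. Suppose that in at least $k$ unidentified panels the change is at least $\Delta$ standard deviations. We prove that a uniformly consistent test exists if and only if $k\min(1,\Delta^2)/\kappa(N/k)\to\infty$. The factor $\kappa(x)$ equals $1$ if there are at least three observations on each side of the change. It is the $(T-3)$-fold iterated logarithm of $x$ if the shorter side has two observations, and $x^{1/(2^{T-1}-1)}$ if it has one. The lower bounds come from explicit stationary sequences that conceal the precise panels. They are matched by a ratio type statistic that uses $k$, but neither the variances nor the change point. A sign-change bootstrap keeps the level for every $N$. For $T\ge7$, symmetry can be dropped in the first case.

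## 1 Introduction

A common change in the means of $N$ panels is to be detected from $T$ observations per panel, where $T$ is small and fixed. Peštová and Pešta [12] proposed a ratio type test for this problem which needs no estimate of the common variance. They note that unequal variances can be handled by weights, provided the weights are known. We ask how far a test can go when they are not.

For independent panels with a common amount of change and symmetric, strictly stationary errors, we find the exact order of the loss. It depends on the position of the change, as follows. Suppose that $k$ unidentified panels have standard deviation no larger than the change, and that the other variances are arbitrary. Uniformly consistent detection is then possible precisely when $k$ is of larger order than the entry in this table.

| Observations on the shorter side of the change | Critical number of precise panels |
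|---|---|
| three or more | $1$ |
| two | $\log\log\cdots\log N$, with $T-3$ logarithms |
| one | $N^{1/2^{T-1}}$ |

In the second row every added period takes one more logarithm, and in the third it takes one more square root. If $k$ is of smaller order, no test is asymptotically better than guessing. This remains so when the $k$ panels are arbitrarily precise and all standardized errors share one law.

Tests for long panels are studied in [7], and minimax rates for high-dimensional Gaussian data in [9]. For short panels, consistent ratio type tests allowing unequal variances are given in [10]. We know of no earlier lower bound for the cost of unknown variances in that setting.

The closest work concerns estimation of a common mean under unknown variances. It goes back to Neyman and Scott [11], whose estimating equation needs three independent normal observations per group. One observation per source is treated in [2, 4, 5, 6, 8], and regression in [3]. Our description of the variances by $k$ precise sources is the subset-of-signals model of [8]. For $T=2$, our boundary $\Delta\asymp\sqrt N/k$ agrees up to a logarithm with the upper bound obtained there. Compton and Valiant [4] show that isotropic normal observations in dimension two give the known-variance rate up to logarithmic factors, once the best source is left out. Here the errors need not be normal, their serial dependence is unrestricted, and the change affects only one of the differences of a panel. To our knowledge, the resulting dependence on $T$ and on the position of the change is new.

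### 1.1 Motivation

The application in [12] concerns yearly claim amounts of insurance companies of very different sizes. The statistic used there depends only on the sums over all panels, so one sufficiently volatile company can mask a given change. Normalizing by premiums helps only as far as premiums describe volatility. The alternative is to let each short panel reveal its own precision. Our results show that this is hardest for a change in the first or last two periods, which includes a recent change.

## 2 Panel change point model

Let $T\ge2$ be fixed and
$$
Y_{i,t}=\mu_i+\delta\,\mathcal I\{t>\tau\}+\sigma_i\varepsilon_{i,t},\qquad 1\le i\le N,\quad 1\le t\le T .
$$
The means $\mu_i$, the scales $\sigma_i>0$, the change $\delta$ and the error laws are unknown and may depend on $N$.

**Assumption A1.** The sequences $\{\varepsilon_{i,t}\}_t$ are independent over $i$. Each is strictly stationary with mean zero and variance one.

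**Assumption A2.** Each vector $[\varepsilon_{i,1},\dots,\varepsilon_{i,T}]$ has the same law as its negative.

No mixing condition or density is required. Stationary Gaussian sequences qualify, as do the iid, AR and GARCH errors simulated in [12].

The null hypothesis is $H_0:\tau=T$. For fixed $\tau<T$, an integer $k=k_N\in[1,N]$ and $\Delta=\Delta_N>0$, the alternative is
$$
H_1(\tau,k,\Delta):\quad\text{the change is at }\tau,\text{ and }|\delta|/\sigma_i\ge\Delta\text{ for at least }k\text{ panels}.
$$
The minimax risk over all tests $\phi$, under Assumptions A1 and A2, is
$$
\mathcal M_N=\inf_\phi\Big\{\sup_{H_0}\mathsf E\phi+\sup_{H_1(\tau,k,\Delta)}\mathsf E(1-\phi)\Big\}.
$$

Put $D_{i,t}=Y_{i,t+1}-Y_{i,t}$. If the scales were known, one could average the $D_{i,\tau}$ with weights $\sigma_i^{-2}$, which gives variance at most $4/\sum_i\sigma_i^{-2}$. The condition $k\Delta^2\to\infty$ would then suffice for consistency. Independent normal errors show that it would also be necessary.

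For $x\ge1$, let $L(x)=1+\log x$, and let $L_j$ be its $j$-fold iterate, with $L_0(x)=x$. With $d=\min\{\tau,T-\tau,3\}$, define
$$
\kappa_d(x)=\begin{cases}1,&d=3,\\ L_{T-3}(x),&d=2,\\ x^{1/(2^{T-1}-1)},&d=1,\end{cases}
$$
and
$$
\Gamma_N=\frac{k\min(1,\Delta^2)}{\kappa_d(N/k)},\qquad \Lambda_N=\sum_{i=1}^N\min\Big(1,\frac{\delta^2}{\sigma_i^2}\Big).
$$
Since $L(Ax)\le AL(x)$ for $A\ge1$, we have
$$
L_j(Ax)\le AL_j(x),\qquad \kappa_d(Ax)\le A\kappa_d(x),\qquad \kappa_d(x)\le x. \tag{1}
$$
Throughout, $n=T-1$ and $b=T-2$, and $e_j$ is the $j$-th unit vector. Positive constants $c,C$ depend only on $T$.

## 3 Test statistic and asymptotic results

The statistic is a maximum of finitely many *components*. A component has a candidate change point $t\le T/2$, a dimension $d=\min(t,3)$ and a window length $m$. It uses the windows
$$
\mathbf D_i^{(j)}=[D_{i,t-j+1},\dots,D_{i,t-j+m}],\qquad j=1,\dots,d,
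$$
in which $D_{i,t}$ occupies the $j$-th place. For a vector $x$, put $w(x)=1/(1+|x|^2)$, and let $x'$ be $x$ without its first coordinate. For the empty vector, $w=1$.

Given a real number $k\in[1,N]$, each component has an odd function $g:\mathbb R^m\to\mathbb R^d$ and an offset $v>0$.

**Case $d=3$.** Take $m=3$, $g(x)=w(x)x$ and $v=1$.

**Case $d=2$.** There is one component for each $m=2,\dots,b$. Put
$$
\ell_m=L_{m-1}(N/k),\qquad v=v_m=k\ell_m^2/\ell_b,\qquad R=32\ell_{m-1}^2 .
$$
With $s^2=1+x_3^2+\dots+x_m^2$, $q^2=R^2s^2+x_1^2$ and $\tilde w=1/(q^2+x_2^2)$, let
$$
h=2+\frac{\log(\tilde w/w)}{2\log R},\qquad G=\frac1q\Big(\arctan\frac{x_2}q-\arctan\frac{x_2}s\Big),
$$
$$
g(x)=hw\cdot(x_1,x_2)+\frac{(0,G)}{\log R}.
$$

**Case $d=1$.** There is one component for each $m=1,\dots,n$. With $s^2=1+|x'|^2$, let
$$
g(x)=\frac1s\arctan\frac{x_1}s,\qquad v=z_{m-1},\qquad\text{where}\quad z_m=k\,\kappa_1(N/k)^{2^{n-m}-1}.
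$$

For a scale $r>0$, define
$$
S(r)=\sum_{i=1}^N\sum_{j=1}^dg_j\big(\mathbf D_i^{(j)}/r\big),\qquad
V(r)=\begin{cases}\sum_i\sum_{j=1}^dw\big(\mathbf D_i^{(j)}/r\big),&d\ge2,\\[2pt] \sum_iw\big((\mathbf D_i^{(1)})'/r\big),&d=1.\end{cases}
$$
The test statistic is
$$
\mathcal Q_N(k)=\max\ \sup_{r\in2^{\mathbb Z}}\frac{v^{1/4}|S(r)|}{(v+V(r))^{3/4}} .
$$
The maximum runs over all components, computed both from the data and from the time-reversed data.

The function for $d=3$ is a regularized form of the score in [11] and the shrinkage term of Stein [13]. Its positive divergence underlies Hardy's inequality. The statistical role of dimension three is linked to transience in [1]. The factor $h$ is modelled on the classical logarithmic Hardy inequality in the plane. Screening a source by some coordinates while testing another is also used in [4].

**Theorem 1 (Under null).** *Under $H_0$ and Assumptions A1 and A2, $\mathsf E\,\mathcal Q_N(k)^2\le C$ for all $N$ and $k$.*

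To avoid choosing $k$, one may set $k=N^{1/2^{T-1}}$ in the components with $d=1$ and $k=L_{T-3}(N)$ in those with $d=2$. Call the resulting statistic $\mathcal Q_N^\circ$. Theorem 1 holds for it too.

**Theorem 2 (Under alternative).** *Let Assumptions A1 and A2 hold, with $\tau<T$.*

*(i) If $\Gamma_N\to\infty$, then $\mathcal Q_N(k)\to\infty$ in probability, uniformly over $H_1(\tau,k,\Delta)$.*

*(ii) We have $\mathcal Q_N^\circ\to\infty$ in probability provided that*
$$
\Lambda_N\to\infty\ \ (d=3),\qquad \frac{\Lambda_N}{L_{T-3}(N)^2}\to\infty\ \ (d=2),\qquad \frac{\Lambda_N}{N^{1/2^{T-1}}}\to\infty\ \ (d=1).
$$

For a fixed common variance and $k=N$, the condition in (i) reads $\sqrt N|\delta|\to\infty$. This is the condition of [12] for a common amount of change.

## 4 Lower bound

The main result is that Theorem 2(i) cannot be improved, even by a test that knows $\tau$, $k$ and $\Delta$.

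**Theorem 3 (Lower bound).** *Let Assumptions A1 and A2 hold, with $\tau<T$.*

*(i) If $\Gamma_N\to0$, then $\mathcal M_N\to1$. When $\Delta\ge1$, this remains true if the sequences $\{\varepsilon_{i,t}\}_t$ are required to be identically distributed over $i$.*

*(ii) If $\Gamma_N\not\to\infty$, then $\mathcal M_N\not\to0$.*

**Corollary 1 (Detection boundary).** *Under Assumptions A1 and A2, $\mathcal M_N\to0$ if and only if $\Gamma_N\to\infty$.*

For sufficiency, reject when $\mathcal Q_N(k)$ exceeds a slowly diverging threshold, and apply Theorems 1 and 2. The table in the introduction is the case $\Delta=1$. For its second row, note that $L_{T-3}(N/k)\ge L_{T-3}(N)/2$ when $k\le\sqrt N$.

The idea of the construction is as follows. By stationarity, the changed difference can be viewed in any of $d$ places of a sliding window. The precise panels put a peak of mass at the origin of the window. To conceal a shift, the other panels must surround this peak by a slope that is gentle in all $d$ directions.

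For $d=3$, no such slope exists. For $d=2$, its mass is exponential in the height of the peak, and for $d=1$ it is quadratic. Moving the window by one step turns this slope into a new peak in a shorter window, which must be concealed in turn. Altogether there are $T-3$ exponentiations or $T-1$ squarings.

Only weak stationarity is assumed in [12]. Under that assumption the lower bound for two periods applies to panels of every length.

**Proposition 1 (Weak stationarity).** *Keep Assumption A2, but replace strict by weak stationarity in Assumption A1. For every $T$ and $\tau<T$, the minimax risk then tends to one whenever $k^2\min(1,\Delta^2)/N\to0$.*

## 5 Bootstrap and hypothesis testing

Multiply the panels by independent uniform signs $\omega_1,\dots,\omega_N$ and recompute the statistic. Let $c_N^*(\alpha)$ be the $(1-\alpha)$-quantile of the result, conditionally on the data. Reject $H_0$ when the original statistic exceeds $c_N^*(\alpha)$.

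**Theorem 4 (Bootstrap validity).** *Under Assumptions A1 and A2, the test based on $\mathcal Q_N(k)$ or $\mathcal Q_N^\circ$ has level at most $\alpha$ for every $N$. For all data, $c_N^*(\alpha)\le C/\sqrt\alpha$. Hence the test is consistent under the corresponding condition of Theorem 2.*

### 5.1 Asymmetric errors

Let $T\ge7$ and keep only the components with $d=3$. Each of them has room for the further window $\mathbf D_i^{(0)}=[D_{i,t+1},D_{i,t+2},D_{i,t+3}]$. Replace the terms of $S(r)$ by
$$
g_j\big(\mathbf D_i^{(j)}/r\big)-g_j\big(\mathbf D_i^{(0)}/r\big),
$$
and include $j=0$ in $V(r)$. Call the resulting statistic $\widetilde{\mathcal Q}_N$.

**Theorem 5 (Without symmetry).** *Let $T\ge7$ and assume only A1. For each $\alpha\in(0,1)$, there is a constant $c(\alpha,T)$ such that $\mathsf P[\widetilde{\mathcal Q}_N>c(\alpha,T)]\le\alpha$ under $H_0$ for all $N$. If $3\le\tau\le T-3$ and $\Lambda_N\to\infty$, then $\widetilde{\mathcal Q}_N\to\infty$ in probability.*

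The lower bounds remain valid in this larger model.

## 6 Conclusions

Consider a common change in independent panels with symmetric, strictly stationary errors. The known-weights condition $k\Delta^2\to\infty$ remains sufficient for all sequences $k$ and $\Delta\le1$ exactly when at least three observations lie on each side of the change. For $T\ge7$, this also holds without symmetry. Closer to either end, the loss is unbounded, and under symmetry its exact order is $\kappa_d(N/k)$.

### 6.1 Discussion

The constants depend on $T$, and we make no numerical claims for moderate $N$. The least favourable errors are bounded and periodic, and their laws depend on $N$. Smaller classes of errors may have a smaller loss.

For $d\le2$, the optimal statistic uses $k$. Since $\Lambda_N\ge k$ under $H_1(\tau,k,1)$, Theorem 3 shows that the thresholds for $\Lambda_N$ in Theorem 2(ii) are optimal for $d=1$ and $d=3$. For $d=2$, we only place that threshold between $L_{T-3}(N)$ and its square. We also leave open the exact boundary for asymmetric errors outside the range of Theorem 5.

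## A Supporting theorems

For $\theta>0$, write
$$
\operatorname{div}_\theta g(x)=\frac1{2\theta}\sum_{j=1}^d\big[g_j(x+\theta e_j)-g_j(x-\theta e_j)\big].
$$

**Theorem A.1 (Divergence bounds).** *For $d=1$, $|g(x)|\le\frac\pi2\sqrt{w(x')}$. For $d\ge2$, $|g(x)|\le C\min(|x|,1/|x|)$. There is a constant $\theta_0\in(0,1/(2\sqrt T)]$, depending only on $T$, such that for $0<\theta\le\theta_0$,*
$$
\operatorname{div}_\theta g(x)\ge\begin{cases}w(x)/2,&d=1,3,\\[4pt] \dfrac{w(x)^2}2+\dfrac1{\log R}\Big(\dfrac{w(x)}2-\dfrac{2w(x')}R\Big),&d=2.\end{cases}
$$

Let $f_i(r)$ and $V_i(r)$ be the contributions of panel $i$ to $S(r)$ and $V(r)$. Let $\mathsf E^*$ denote expectation over the signs $\omega_i$ alone.

**Theorem A.2 (Maximal inequality).** *For any data, any component (including those of Section 5.1), and any dyadic scales $r_1<\dots<r_M$,*
$$
\mathsf E^*\max_{l\le M}\Big(\sum_i\omega_if_i(r_l)\Big)^2\le CV(r_M).
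$$

Call a random sequence $\{\zeta_t\}_{t\in\mathbb Z}$ *admissible* if it is bounded, strictly stationary and symmetric, and satisfies $\zeta_{t+2n}=-\zeta_t$. For a finite measure $\lambda$ on $\mathbb Z^n$, define its *energy* by
$$
\mathcal E(\lambda)=\sum_x\Big(\sqrt{\lambda(x+e_\tau)}-\sqrt{\lambda(x)}\Big)^2 .
$$

**Theorem A.3 (Concealing the zero sequence).** *Let $\tau\le T/2$ and $0<p\le1$. There is an integer-valued admissible sequence $\zeta$ with $\mathsf P[\zeta\equiv0]=p$ such that the law $\lambda$ of $[\zeta_1,\dots,\zeta_n]$ satisfies*
$$
\mathcal E(\lambda)\le Cp/\kappa_d(1/p).
$$

## B Proofs

Time reversal preserves the assumptions and replaces $\tau$ by $T-\tau$. Under the alternative we may therefore assume $\tau\le T/2$. Changing the sign of the data, we may also assume $\delta>0$.

### Proof of Theorem 1

Fix the data and a component. Changing the sign of panel $i$ changes the sign of $f_i$ and leaves $V$ unchanged. For $l\ge0$, apply Theorem A.2 and monotone convergence to the scales with $2^lv\le v+V(r)<2^{l+1}v$. Summing over $l$ gives
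$$
\mathsf E^*\sup_r\frac{v^{1/2}\big(\sum_i\omega_if_i(r)\big)^2}{(v+V(r))^{3/2}}\le C\sum_{l\ge0}2^{-l/2}\le C. \tag{2}
$$
Under $H_0$, the sign changes preserve the joint law of the differences. Take expectations and sum over the components. ∎

### Proof of Theorem 2

Consider the components with $t=\tau$. Choose a dyadic $r$ such that $\theta=\delta/r$ lies in $(\theta_0\Delta'/2,\theta_0\Delta']$. Here $\Delta'=\min(1,\Delta)$ in part (i) with $d\le2$, and $\Delta'=1$ otherwise.

Let $X_i^m$ consist of $m$ consecutive differences of the sequence $\sigma_i\varepsilon_{i,t}/r$, and put
$$
p_m=\sum_i\mathsf Ew(X_i^m),\qquad p_0=N.
$$
By stationarity, $\mathbf D_i^{(j)}/r$ has the law of $X_i^m+\theta e_j$, and $(X_i^m)'$ has the law of $X_i^{m-1}$. Since $X_i^m$ is symmetric and $g$ is odd,
$$
\mathsf ES(r)=\theta\sum_i\mathsf E\operatorname{div}_\theta g(X_i^m). \tag{3}
$$
Theorem A.1 gives $f_i^2\le CV_i$, so $\operatorname{Var}S(r)\le C\,\mathsf EV(r)$. For $d=1$, $\mathsf EV(r)=p_{m-1}$. For $d\ge2$, $\mathsf EV(r)\le Cp_m$, because $|\nabla\log w|\le1$.

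Moreover, $\mathsf E|X_i^m|^2\le4m\sigma_i^2/r^2\le(\Delta'\sigma_i/\delta)^2$. By Jensen's inequality, $p_m\ge\Lambda_N/2$ when $\Delta'=1$. In part (i) with $d\le2$, the same inequality applied to the $k$ precise panels gives
$$
p_m\ge k/2,\qquad \sum_i\mathsf Ew(X_i^m)^2\ge k/4. \tag{4}
$$

We will find a component and numbers $u\ge1/2$ and $\gamma>0$ such that
$$
\mathsf ES(r)\ge c\gamma u\sqrt v,\qquad \mathsf EV(r)\le Cuv,\qquad \gamma u^{1/4}\to\infty. \tag{5}
$$
This suffices. Indeed, for any $A\ge1$, the Chebyshev and Markov inequalities give $S(r)\ge\mathsf ES(r)/2$ and $v+V(r)\le Auv$ outside an event of probability at most $C/(\gamma^2u)+C/A$. The statistic is then at least $c\gamma u^{1/4}A^{-3/4}$.

*Case $d=3$.* Take $u=p_3\ge\Lambda_N/2$ and $\gamma=\theta\ge\theta_0/2$. Then (3) and Theorem A.1 give (5). This covers both parts, since $\Lambda_N\ge\Gamma_N$ under $H_1(\tau,k,\Delta)$.

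In the other cases put $\gamma=\theta\sqrt{k/\kappa_d(N/k)}$. In part (i), $\gamma\ge c\sqrt{\Gamma_N}$. In part (ii), the prescribed $k$ satisfies $k\ge\kappa_d(N/k)$, so $\gamma\ge\theta_0/2$.

*Case $d=1$.* We have $z_0=N$, $z_n=k$ and $z_m^2=z_{m-1}k/\kappa_1(N/k)$. Let $u=\max_{1\le m\le n}p_m/z_m$, and take a maximizing $m$. Looking at $p_n/z_n$ shows that $u\ge1/2$ in part (i), and that $u\ge\Lambda_N/(2k)\to\infty$ in part (ii).

Hence $\mathsf EV(r)=p_{m-1}\le2uz_{m-1}=2uv$, including when $m=1$. Also
$$
\mathsf ES(r)\ge\theta uz_m/2=\gamma u\sqrt v/2 .
$$
This proves (5).

*Case $d=2$.* Here $\ell_b=\kappa_2(N/k)$ and $1\le\log R\le4\ell_m$. Let
$$
u=\max\{1,\,p_2/v_2,\dots,p_b/v_b\}.
$$
Define $v_1$ by the same formula as the other $v_m$. Then $p_1\le N\le v_1$ by (1), so $p_m\le uv_m$ for $1\le m\le b$. Consequently, for $2\le m\le b$,
$$
\frac{2p_{m-1}}R\le\frac{uk}{16\ell_b}\le\frac{uv_m}{16}.
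$$
If $u>1$, take $m$ with $p_m=uv_m$. By (3) and Theorem A.1,
$$
\mathsf ES(r)\ge\frac{\theta uv_m}{4\ell_m}\Big(\frac12-\frac1{16}\Big)\ge c\gamma u\sqrt{v_m}.
$$
In part (ii) this case applies for large $N$, because $v_b\le k^2$ and so $u\ge\Lambda_N/(2k^2)\to\infty$. If $u=1$ in part (i), take $m=b$ and use (4):
$$
\mathsf ES(r)\ge\theta\Big(\frac k8-\frac k{16}\Big)=\frac{\gamma\sqrt{v_b}}{16}.
$$
In either case (5) holds. All bounds in part (i) are uniform over the alternative. ∎

### Proof of Theorem 3

As in [2, 8], the precise panels are selected at random.

*Errors from admissible sequences.* If $\xi$ is admissible, then
$$
E_t=-\tfrac12(\xi_t+\dots+\xi_{t+2n-1})
$$
is bounded, strictly stationary and symmetric. It satisfies $E_{t+1}-E_t=\xi_t$ and $|E_t|\le n\|\xi\|_\infty$. Thus any admissible sequence that is not almost surely zero can serve as the error differences of a panel. Admissibility is preserved by finite mixtures, by independent sums, and by conditioning on being nonzero.

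A bounded symmetric random block of length $2n$ *generates* an admissible sequence: extend it by $\xi_{t+2n}=-\xi_t$ and apply a uniform random shift modulo $4n$. Let $U$ be generated by $2n$ independent variables with density $\cos^2(\pi u/2)$ on $[-1,1]$. Any $n$ consecutive entries of $U$ are independent with this density.

*Removing the levels.* Give the $\mu_i$ independent uniform priors on $[-W,W]$. As the errors are bounded, the total variation distance between the law of $(Y_{i,1},D_{i,1},\dots,D_{i,n})_{i\le N}$ and the product of the uniform law with the law of the differences tends to zero as $W\to\infty$. It therefore suffices to compare laws of differences.

*The two mixtures.* Let $A\ge2$ and $p=\min(1,Ak/N)$. Take $\zeta$ and $\lambda$ from Theorem A.3, with $\zeta$ independent of $U$. Under both hypotheses, the error differences of the panels are independent copies of $\xi$, where
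$$
\xi=\zeta+U,\quad\delta=n\Delta\qquad\text{if }\Delta<1,
$$
$$
\xi=\zeta+U/(n\Delta),\quad\delta=1\qquad\text{if }\Delta\ge1.
$$
Conditionally on which copies of $\zeta$ vanish, Assumptions A1 and A2 hold. Every panel with $\zeta\equiv0$ has $\delta/\sigma_i\ge\Delta$. By Chebyshev's inequality, there are fewer than $k$ such panels with probability at most $4/(Ak)$.

Let $\mathcal H=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$, where $P_0$ and $P_1$ are the laws of one panel's differences without and with the change. Adding independent noise cannot increase $\mathcal H$. Hence $\mathcal H\le\mathcal E(\lambda)$ when $\Delta\ge1$.

When $\Delta<1$, it is enough for the same reason to add only $U_\tau$. Between neighbouring lattice points with masses $\lambda_0$ and $\lambda_1$, the density along coordinate $\tau$ is
$$
f(u)=\lambda_0\cos^2(\pi u/2)+\lambda_1\sin^2(\pi u/2),\qquad 0<u<1.
$$
Unless both masses vanish, the Cauchy–Schwarz inequality gives
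$$
\big((\sqrt f)'\big)^2=\frac{\pi^2}4\cdot\frac{(\lambda_1-\lambda_0)^2}{\lambda_0/\sin^2(\pi u/2)+\lambda_1/\cos^2(\pi u/2)}\le\frac{\pi^2}4\big(\sqrt{\lambda_1}-\sqrt{\lambda_0}\big)^2 .
$$
Since $\|\sqrt{f(\cdot+\delta)}-\sqrt f\|_2\le\delta\|(\sqrt f)'\|_2$ on each line, we get $\mathcal H\le\frac{\pi^2}4\delta^2\mathcal E(\lambda)$.

By (1), $\kappa_d(N/k)\le A\kappa_d(1/p)$. In both cases, therefore, $N\mathcal H\le CA^2\Gamma_N$. The standard bound of total variation by Hellinger affinity yields
$$
\mathcal M_N\ge1-\sqrt{1-(1-\mathcal H/2)^{2N}}-\frac4{Ak}. \tag{6}
$$

*Part (i).* Taking $A=\Gamma_N^{-1/4}$ in (6) gives $\mathcal M_N\to1$.

For the second assertion, let $\Delta\ge1$. Then $\Gamma_N\ge k^2/N$ by (1), so $p<1$. Keep $\delta=1$ and use instead
$$
\xi=\sum_{l\ge0}\eta^l\zeta^{(l)},
$$
with independent copies $\zeta^{(l)}$ of $\zeta$ and a small $\eta>0$. Again $\mathcal H\le\mathcal E(\lambda)$.

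In panel $i$, condition on the first index $l_i$ with $\zeta^{(l_i)}\not\equiv0$. Its error differences then have the law of $\eta^{l_i}\xi^\circ$, where $\xi^\circ$ is $\xi$ conditioned on $\zeta^{(0)}\not\equiv0$. So the standardized errors are identically distributed. For small $\eta$, every panel with $l_i\ge1$ has $\sigma_i\le1/\Delta$. This event has probability $p$, and (6) applies as before.

*Part (ii).* Pass to a subsequence on which $\Gamma_N$ is bounded and either $k\to\infty$ or $k$ is constant. If $k\to\infty$, then (6) with $A=2$ keeps $\mathcal M_N$ away from zero.

For constant $k$, take $\delta=1$. Give the first $k$ panels the error differences $U/(n\Delta)$ under the alternative. Under the null, add to each an independent sequence generated by the block $(\pm1,0,\dots,0)$. The first $n$ entries of this sequence equal $e_\tau$ with probability $1/(4n)$. Hence the null law of the differences of these panels dominates $(4n)^{-k}$ times their alternative law.

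Under both hypotheses, generate the error differences of the other panels from independent variables uniform on $\{\pm1,\dots,\pm K\}$. Their two laws merge in total variation as $K\to\infty$. Therefore $\mathcal M_N\ge(4n)^{-k}$. ∎

### Proof of Proposition 1

In the preceding proof, replace the errors built from $\zeta$ by $y\,\mathcal I\{t>\tau\}$. Here $y\in\mathbb Z$ has probabilities proportional to $(1-|y|/R)_+^2$, with $R=\lfloor1/p\rfloor$. The normalizing sum lies in $[2R/3,R]$. Hence $\mathsf P[y=0]\ge p$, and the energy is at most $3/R^2\le12p^2$.

Panels with $y=0$ are stationary. Let $\Sigma$ be the covariance matrix of the errors conditionally on $y\ne0$. With probability $\eta$, replace these errors by a bounded symmetric vector with covariance $(aI-(1-\eta)\Sigma)/\eta$, where $a$ is large. The resulting errors have covariance $aI$, so they are weakly stationary.

The joint law moves by at most $N\eta$ in total variation. Letting $\eta\to0$ gives (6), now with $N\mathcal H\le CA^2k^2\min(1,\Delta^2)/N$. Let $A\to\infty$ slowly. ∎

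### Proof of Theorem 4

Under $H_0$, the differences are invariant in law under the group of sign changes. Conditionally on their orbit, the statistic has its bootstrap distribution, and $c_N^*(\alpha)$ is constant. This gives the level. The bound on $c_N^*(\alpha)$ follows from (2) and Markov's inequality. ∎

### Proof of Theorem 5

Fix a component and put $P(r)=\mathsf EV(r)$. Under $H_0$, stationarity gives $\mathsf Ef_i(r)=0$. Work on a finite set of scales; the bounds below do not depend on this set.

By symmetrization and Theorem A.2, $\mathsf E\max_{r\le r^*}S(r)^2\le CP(r^*)$. Splitting the scales as in (2), with $P$ in place of $V$, gives
$$
\mathsf E\max_r\frac{S(r)^2}{(1+P(r))^{3/2}}\le C.
$$

Both $V$ and $P$ are nondecreasing, and $\operatorname{Var}V(r)\le4P(r)$. Let $r_l$ be the smallest scale with $P(r_l)\ge2^l$, if there is one. Chebyshev's inequality gives $\mathsf P[V(r_l)<2^{l-1}]\le2^{4-l}$. Sum over $l\ge l_0\ge1$. Outside an event of probability at most $2^{5-l_0}$,
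$$
1+P(r)\le2^{l_0+1}(1+V(r))\qquad\text{for all }r.
$$
So $\widetilde{\mathcal Q}_N$ is bounded in probability, uniformly over $N$ and $H_0$.

Under the alternative, take $t=\tau$. The window $\mathbf D_i^{(0)}$ is unaffected by the change. We have $\operatorname{div}g\ge w$ and $|\partial_j^2g_j|\le Cw$. After decreasing $\theta_0$ if necessary, and with the notation of the proof of Theorem 2,
$$
\mathsf ES(r)=\sum_{i,j}\mathsf E\big[g_j(X_i^3+\theta e_j)-g_j(X_i^3)\big]\ge\theta p_3/2 .
$$
The case $d=3$ of that proof now applies. ∎

### Proof of Theorem A.1

For $d=1$, the size bound is immediate, and $\partial_1g=w$. Since $|\nabla\log w|\le1$, the average of $w$ over $[x-\theta e_1,x+\theta e_1]$ is at least $w(x)/2$ for $\theta\le1/2$.

For $d=3$, the size bound is again immediate. We have $\operatorname{div}g=w+2w^2$ and $|\partial_j^3g_j|\le Cw^2$. Taylor's formula gives $|\operatorname{div}_\theta g-\operatorname{div}g|\le C\theta^2w^2$, which proves the claim.

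Let $d=2$, and write $y=(x_1,x_2)$ and $B=\log R\ge1$. Since $R^{-2}\le\tilde w/w\le1$, we have $1\le h\le2$. Since $q\ge s\ge1$,
$$
|G|\le\min\{|x_2|,\ \pi/(2q),\ 1/|x_2|\}.
$$
The last bound uses $\arctan a=\pi/2-\arctan(1/a)$ for $a>0$. As $q^2+x_2^2\ge|x|^2$, the size bound for $g$ follows.

Direct differentiation gives $\operatorname{div}_y(wy)=2s^2w^2$ and $y\cdot\nabla_yh=|y|^2(w-\tilde w)/B$. Using $|y|^2w=1-s^2w$, we obtain
$$
\operatorname{div}_y(hwy)=2hs^2w^2+\frac{(1-s^2w)(w-\tilde w)}B\ge w^2+\frac{w-\tilde w}B .
$$
For $j\le2$ and $0\le l\le3$, we have $|\partial_j^lh|\le Cw^{l/2}$ and $|\partial_j^l(wx_j)|\le Cw^{(l+1)/2}$, uniformly in $R$. So replacing this divergence by $\operatorname{div}_\theta$ costs at most $C\theta^2w^2\le w^2/2$ for small $\theta$.

Finally,
$$
\partial_2G=\tilde w-\frac sq\,w(x')\ge\tilde w-\frac{w(x')}R .
$$
Both $\log\tilde w$ and $\log w(x')$ are 1-Lipschitz in $x_2$. Hence the central difference quotient of $G$ is at least $\tilde w/2-2w(x')/R$. Divide this by $B$, add the previous bound, and use $\tilde w\le w$. ∎

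### Proof of Theorem A.2

Put $c_{il}=f_i(r_l)-f_i(r_{l-1})$, with $f_i(r_0)=0$, and let $\beta_i=\sum_l|c_{il}|$. We first check that $\beta_i^2\le CV_i(r_M)$.

For $d\ge2$, this follows from Theorem A.1 and the geometric sum
$$
\sum_{r\in2^{\mathbb Z},\ r\le r_M}\min(|x|/r,\ r/|x|)\le C\sqrt{w(x/r_M)}.
$$
For $d=1$, we have $g(x/r)=\sqrt{w(x'/r)}\,\arctan\big(x_1/\sqrt{r^2+|x'|^2}\big)$. Both factors are monotone in $r$. For $r\le r_M$, they are bounded in absolute value by $\sqrt{w(x'/r_M)}$ and $\pi/2$, which gives the claim.

Omit the panels with $\beta_i=0$. Take independent indices $I_i$ with $\mathsf P[I_i=l]=|c_{il}|/\beta_i$. Then
$$
f_i(r_l)=\mathsf E_I\big[\beta_i\operatorname{sgn}(c_{iI_i})\,\mathcal I\{I_i\le l\}\big].
$$
By Jensen's inequality, it suffices to bound the maximum for fixed indices. After ordering the panels by $I_i$, the sums in question are partial sums of independent variables $\pm\beta_i$. Doob's inequality bounds their expected maximal square by $4\sum_i\beta_i^2$. ∎

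### Proof of Theorem A.3

*Step 1: properties of the energy.* The energy is homogeneous of degree one. It is subadditive, by the triangle inequality in $\mathbb R^2$. Also, $\sqrt{\nu+\lambda}-\sqrt\nu\le\lambda/(2\sqrt\nu)$. If $\nu>0$ on the support of $\lambda$, the triangle inequality in $\ell^2$ therefore gives
$$
\mathcal E(\nu+\lambda)\le2\mathcal E(\nu)+2\sum_{x:\lambda(x)>0}\frac{\lambda(x)^2}{\nu(x)}. \tag{7}
$$

*Step 2: words.* A *word* is a string of at most $n$ integers, called letters. We write $0^j$ for $j$ zeros. A *star* $*$ is an independent variable uniform on $\{\pm1,\dots,\pm K\}$.

Let $\nu$ be a symmetric, finitely supported measure on words of a given length, with total mass $|\nu|$. Draw a word from $\nu/|\nu|$ and append stars to obtain a block of length $2n$. Generate an admissible sequence from it as in the proof of Theorem 3, and give this sequence mass $2n|\nu|$. It is never identically zero.

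The resulting measure on windows $[\zeta_1,\dots,\zeta_n]$ is a sum of $2n$ terms of mass $|\nu|$, one for each entry of the block placed at coordinate $\tau$. A window meets at most one copy of the word. Its stars are independent of each other and of the letters.

A term with a star at coordinate $\tau$ has energy $2|\nu|/K$. We choose $K$ last, so all such terms together have arbitrarily small energy. In the other terms, the stars do not affect the energy.

Give the zero sequence mass $1$. For $\tau\in\{1,2\}$ and any $J\ge2$, we will add words so that the total mass $M$ and the energy $\mathcal E$ satisfy
$$
\kappa_d(M)\le C_0J,\qquad \mathcal E\le C/J, \tag{8}
$$
where $C_0$ depends only on $T$.

*Step 3: the case $\tau=1$.* Put $a_n=1$. For $m=n,\dots,1$, let
$$
R_m=\lceil Ja_m\rceil,\qquad \nu_m(y)=a_m(1-|y|/R_m)_+^2 .
$$
For $y\ne0$, give the word $(y,0^{m-1})$ weight $\nu_m(y)$. Let $a_{m-1}$ be the total weight of all words of length at least $m$. It is positive because $R_n\ge2$.

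Every window that starts with a letter has the form $(y,0^{m-1},*^{n-m})$ for some $m$. For $y\ne0$, its weight is $\nu_m(y)$. For $y=0$, it arises once from each longer word, or from the zero sequence if $m=n$. Its weight is then $a_m=\nu_m(0)$. So the windows of this form have energy $2a_m/R_m\le2/J$.

Further, $a_{m-1}\le a_m+a_mR_m\le2a_m+Ja_m^2$, that is,
$$
1+Ja_{m-1}\le(1+Ja_m)^2 .
$$
Hence $M=1+2na_0\le CJ^{2^n-1}$, and (8) holds.

*Step 4: the case $\tau=2$.* Here $b=n-1\ge2$. For $R\ge e$, we use the classical logarithmic cut-off on $\mathbb Z^2$,
$$
\nu_R(y)=\Big(1-\frac{\log\max(1,|y|_\infty)}{\log R}\Big)_+^2 .
$$
It equals $1$ at the origin and is at least $1/4$ for $|y|_\infty\le\sqrt R$. Its total mass is at most $9R^2$. In either coordinate direction, $2(2j+1)$ edges join $|y|_\infty=j$ to $|y|_\infty=j+1$. So its energy in either direction is at most
$$
\sum_{1\le j<R}\frac{2(2j+1)}{j^2\log^2R}\le\frac{12}{\log R}. \tag{9}
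$$

First take $\nu=\nu_R$ with $R=e^J$, and introduce two kinds of words:

- $(y_1,y_2,0^{b-2})$ with weight $\nu(y_1,y_2)$, for $y_1y_2\ne0$;
- $(0,y,0^{b-1})$ with weight $\nu(0,y)=\nu(y,0)$, for $y\ne0$.

Place at coordinate $2$ each of the first two letters of the first kind, and each of the first three letters of the second kind. Together with the zero sequence, this gives exactly the following windows.

| Window | Weight | Range |
|---|---|---|
| $(*,y_1,y_2,0^{b-2})$ | $\nu(y_1,y_2)$ | $y_1\in\mathbb Z,\ y_2\ne0$ |
| $(y_1,y_2,0^{b-2},*)$ | $\nu(y_1,y_2)$ | $y_1\ne0,\ y_2\in\mathbb Z$ |
| $(0,y,0^{b-1})$ | $\nu(0,y)$ | $y\in\mathbb Z$ |

In each row, the second coordinate of the window ranges over all of $\mathbb Z$. By (9), each row has energy at most $12/J$.

All other windows with a letter at coordinate $2$ have one of the forms
$$
F_m=(y_1,y_2,0^{m-2},*^{n-m}),\qquad 2\le m\le b-1 .
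$$
Each word contributes once to each form, through its last $m$ letters.

We treat these forms in the order $m=b-1,\dots,2$. Suppose that $Z_{m+1}\ge J$ bounds both the total weight of the words introduced so far and the absolute values of their letters. We may start with $Z_b=9e^{2J}$. These words put on $F_m$ a measure $\lambda$ in $(y_1,y_2)$ of mass at most $Z_{m+1}$, supported in $|y|_\infty\le Z_{m+1}$. Put
$$
a=JZ_{m+1}^2,\qquad R=e^{Ja},
$$
and add the words $(y_1,y_2,0^{m-2})$ with weights $a\nu_R(y)$, for $y\in\mathbb Z^2$.

With their first letter at coordinate $2$, the new words give energy at most $12a/\log R=12/J$. With their second letter there, they add $a\nu_R$ to the measure $\lambda$ on $F_m$. Since $\sqrt R\ge Z_{m+1}$, (7) and (9) bound the energy of this sum by
$$
\frac{24}J+\frac{8Z_{m+1}^2}a=\frac{32}J .
$$
Their later letters contribute once to each $F_{m'}$ with $m'<m$, and these forms are treated in the subsequent stages. Nothing remains after $m=2$, so $\mathcal E\le C/J$.

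Since $Ja\le Z_{m+1}^4$, we may take $Z_m=\exp(CZ_{m+1}^4)$. Then $L_2(Z_m)\le CL(Z_{m+1})$. By (1), $L_{j+1}(Z_m)\le CL_j(Z_{m+1})$ for every $j\ge1$. As $M\le1+2nZ_2$ and $b-1=T-3$,
$$
\kappa_2(M)\le CL_{b-1}(Z_2)\le CL(Z_b)\le CJ .
$$
This proves (8).

*Step 5: normalization.* Suppose that $d\le2$ and $J:=\kappa_d(1/p)/C_0\ge2$. Since $\kappa_d$ is strictly increasing, (8) gives $M\le1/p$. Add the empty word, whose sequence consists of stars only, with enough weight to make the total mass $1/p$. Choose $K$ large and multiply all masses by $p$. The resulting probability law has the required properties.

In the remaining cases, $\kappa_d(1/p)\le C$. Use only the zero sequence, whose energy is $2$, and the empty word. After normalization, the energy is at most $3p\le Cp/\kappa_d(1/p)$. ∎
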